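\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Hq}{\bar{H}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Expansion Coding with Random Codebooks: Bounded Degrees of Freedom on Almost Every Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expansion coding, which sends independent digits over the levels of a $q$-ary expansion, is asymptotically optimal at high SNR for the single-user additive exponential noise channel. We show that this optimality does not extend to the $K$-user interference channel with constant gains and exponential or Gaussian noise. The codebooks are assumed to be drawn independently, with i.i.d.\ entries. The digit distributions, step sizes and rates may be tuned to the exact gains, and the decoders are optimal. For almost every gain matrix, the sum degrees of freedom are at most a constant that depends on the base $q$ but not on $K$, whereas random codebooks with unrestricted input distributions achieve $K/2$. With binary digits, a fixed fraction of $K/2$ is lost for every $K\geq 3$. The constant cannot be taken to be $1$: with suitable step sizes, three users obtain $5/4$ degrees of freedom along a sequence of SNRs.
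\end{abstract}

\section{Introduction}

In this paper, we establish a limit on what coding over expansions can achieve in a network. Koyluoglu, Appaiah, Si and Vishwanath \cite{KASV} showed that an input with independent binary digits, coded level by level, approaches the capacity of the additive exponential noise (AEN) channel at high SNR. They later sharpened the bounds and treated $q$-ary digits \cite{SKAV}. They view the method as a refinement of the deterministic model \cite{ADT} that may reduce the gaps left by that model, and they name multi-user AEN and Gaussian channels as the next application.

We consider the $K$-user interference channel with either kind of noise. Each user sends independent digits, using independent random codebooks. All parameters of the scheme may depend on the exact gains and on the SNR, and the receivers may decode as much of the interference as they wish. Let $D_q$ be the best sum degrees of freedom (DoF) in base $q$, defined as a limit superior in the SNR. We prove that, for every $K\geq3$ and almost every gain matrix,
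\begin{equation}
\frac54\leq D_q\leq 341\,q^5
\qquad\text{and}\qquad
D_2\leq\Big(\frac12-\delta_0\Big)K,
\end{equation}
where $\delta_0>0$ is an absolute constant. Random codebooks achieve $K/2$ DoF if the digits are allowed to be dependent. Hence, in any fixed base, independence of the digits costs a factor of order $K$ in rate. Up to a constant factor, it does no better than serving one user at a time.

Digits are a classical tool for aligning interference at special gains. Cadambe, Jafar and Shamai \cite{CJS} used them to approach $K/2$ DoF when the gains are powers of the base, and Etkin and Ordentlich \cite{EO} used them for rational gains. For almost every matrix, $K/2$ was achieved by Motahari et al.\ \cite{MGMK}. The self-similar inputs of \cite{WSV,SB} also achieve it, but their ``digits'' are real numbers built from the gains. In the other direction, Davoodi and Jafar \cite{DJ} showed that the DoF collapse to one when the transmitters know the gains only to finite precision. That converse does not apply here, since the transmitters know the gains exactly, and our lower bound shows that they can exploit this. The closest analogue of our main bound is the parameter count that limits vector-space alignment without symbol extensions \cite{BCT}. We know of no earlier bound below $K/2$ for independent digits on generic channels. Our proofs use the description of optimal decoding for random codes due to Bandemer, El Gamal and Kim \cite{BEK}, and the averaging arguments of Kaufman and Falconer for projections \cite{Kau,Fal}. The use of sumset inequalities for interference channels goes back to \cite{EO,WSV}.

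Section~\ref{sec:model} defines the channel and the schemes. Section~\ref{sec:generic} proves two estimates that hold for almost all gains, uniformly over the choices available to the designer. Section~\ref{sec:main} derives the three bounds, and Section~\ref{sec:disc} discusses their scope.

\section{Channel model and background}\label{sec:model}

Receiver $i$ observes
\begin{equation}
Y_i=\sum_{j=1}^K g_{ij}X_j+N_i,\qquad i=1,\dots,K,
\end{equation}
and wants the message of user $i$. The matrix $G=(g_{ij})\in(0,\infty)^{K\times K}$ is constant and known to all terminals. The noise is i.i.d.\ over time. In the AEN channel, $N_i$ is exponential with mean one, $X_j\geq0$ and $\EE X_j\leq\rho$. In the Gaussian channel, $N_i$ is standard normal and $\EE X_j^2\leq\rho^2$. In both cases $\EE|X_j|\leq\rho$, and a single link has capacity $\log\rho+O(1)$ (see \cite{Ver} for the AEN channel). Logarithms are to the base $q\geq 2$, and $L=\lceil\log\rho\rceil$.

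An \emph{expansion scheme} in base $q$ uses the inputs
\begin{equation}
X_j=b_j+\Delta_j\sum_{l=-L_1}^{L_2}q^lX_{j,l},
\end{equation}
where the digits $X_{j,l}$ are independent, with arbitrary distributions on $\{0,\dots,q-1\}$. The offsets $b_j$, the steps $\Delta_j>0$ and the finite limits $L_1,L_2$ are arbitrary, subject to the input constraint. We call a pair $a=(j,l)$ a \emph{level}. By renumbering and adding constant digits, we may assume that $1\leq\Delta_j<q$ and that all levels with $0\leq l<L$ are present.

The levels of each user are partitioned into \emph{layers}. Each layer carries its own message at its own rate. Its codebook has i.i.d.\ entries with the distribution of its digits, and the codebooks of different layers are independent. Coding level by level, as in \cite{KASV}, corresponds to one level per layer. A scheme is \emph{reliable} if the error probabilities of the optimal decoders, averaged over the codebooks, vanish as the block length grows. We write $R(T)$ for the total rate of a set $T$ of layers and $R_j$ for the total rate of user $j$, and define
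\begin{equation}
D_q(G)=\limsup_{\rho\to\infty}\ \frac{1}{\log\rho}\ \sup_{\text{reliable schemes}}\ \sum_{j=1}^KR_j .
\end{equation}

The benchmark is the following result of \cite{MGMK}. For almost every $G$ and every $\epsilon>0$, there are constellations of amplitude $O(\rho)$ with at least $\rho^{1/2-\epsilon}$ points, for large $\rho$, such that at each receiver the distance between noiseless outputs with different desired symbols tends to infinity. After a shift and a constant scaling, these constellations lie in $[0,\rho]$. Thus, for either noise, i.i.d.\ random codebooks achieve $K/2$ DoF, even when interference is treated as noise.

Unless stated otherwise, constants in $O(\cdot)$ may depend on $q$, $K$ and $G$, but not on $\rho$ or the scheme. We write $\Hq(Z)=H(\lfloor Z\rfloor)$. An integer variable with mean absolute value $m$ has entropy at most $\log(1+m)+O(1)$. It follows that $\Hq(Z)$ changes by $O(1)$ if $Z$ is translated, scaled by a factor bounded away from $0$ and $\infty$, or perturbed by a variable of mean absolute value $O(1)$. Also, $h(Z)\leq\Hq(Z)$ for a variable with a density. For finitely valued $Z$ independent of $N_i$, we have
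\begin{equation}\label{eq:quant}
h(Z+N_i)=\Hq(Z)+O(1),
\end{equation}
where the lower bound follows from $I(Z;Z+N_i)\geq\Hq(Z)-H(\lfloor Z+N_i\rfloor-\lfloor Z\rfloor)$.

\section{Generic Gains: Two Estimates on Digit Sums}\label{sec:generic}

The first estimate says that a group of users cannot align their digits at a comparable number of receivers. In a window of $\lambda$ levels, each user has only $q^{O(\lambda)}$ essentially different choices, while each receiver has gains of its own.

Fix an integer $k_0\geq2$. A \emph{pattern} of length $\lambda$ marks some of the positions $0,\dots,\lambda-1$ as active. It gives each active position $l$ two integers $2\leq k_l\leq k_0$ and $0<|d_l|<q$, subject to $\sum_lk_l\leq\lambda$. This position has \emph{weight} $k_lq^{-k_l}$ and carries an independent Bernoulli variable $\zeta_l$ of mean $q^{-k_l}$. Positions with the same $k_l$ form a \emph{class}. A class is \emph{typical} if the sum of its variables is at least half of the expected sum.

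A \emph{configuration} of length $\lambda$ consists of:
\begin{itemize}
\item a nonempty set $I$ of receivers and a nonempty set $J$ of users;
\item a pattern of length $\lambda$ for each $j\in J$;
\item integers $0\leq v_i\leq\lambda$, $i\in I$, none of which exceeds an active position;
\item for each $(i,j)\in I\times J$, a selection of classes of the $j$th pattern.
\end{itemize}
Let $w_{ij}$ be the total weight of the positions selected for $(i,j)$, and let $w_i=\sum_jw_{ij}$. Let $\nu_{ij}$ be the law of $\sum_l d_lq^{l-v_i}\zeta_l$, summed over these positions, restricted without renormalization to the event that all selected classes are typical. With $\hat\nu(\omega)=\int e^{-2\pi\mathrm{i}\omega x}\nu(dx)$ and $\Omega=\{\omega:1/q\leq|\omega|\leq2\}$, put
\begin{equation}
E_i=\int_\Omega\ \prod_{j\in J}\big|\hat\nu_{ij}(g_{ij}\Delta_j\omega)\big|^2\,d\omega .
\end{equation}

\begin{lemma}\label{lem:fourier}
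For almost every $G$ and all sufficiently large $\lambda$, every configuration of length $\lambda$ and all steps $\Delta_j\in[1,q]$ satisfy
\begin{equation}\label{eq:fourier}
\prod_{i\in I}q^{w_i/2}E_i\leq q^{5\lambda|J|}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
It suffices to take the gains independent and uniform on $[1/\Gamma,\Gamma]$, for an integer $\Gamma\geq2$. In this proof, constants depend only on $q,K,k_0,\Gamma$. If $P$ is a trigonometric polynomial of period one and $|y|\geq1/q$, then $g_{ij}y$ is uniform on an interval whose length is bounded below. Covering this interval by periods gives
\begin{equation}\label{eq:mean}
\EE|P(g_{ij}y)|^2=O\Big(\int_0^1|P|^2\Big).
\end{equation}

Fix a configuration. Different values of the selected variables $\zeta_l$ give different sums: at the lowest position where they differ, $d_l$ is not divisible by $q$. Hence $\nu_{ij}$ is carried by integers of modulus less than $q^\lambda$, and by typicality each atom has mass at most $q^{-w_{ij}/2}$. By Parseval's identity,
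\begin{equation}\label{eq:parseval}
\int_0^1|\hat\nu_{ij}|^2\leq q^{-w_{ij}/2},\qquad
\int_0^1|\hat\nu_{ij}'|^2=O\big(q^{2\lambda-w_{ij}/2}\big).
\end{equation}

Given $(\omega_i)\in\Omega^I$, let $F_j(\Delta)=\prod_{i\in I}\hat\nu_{ij}(g_{ij}\Delta\omega_i)$. We have
\[
\sup_{[1,q]}|F_j|^2\leq\int_1^q\big(|F_j|^2+2|F_jF_j'|\big)
\leq(1+q^\lambda)\int_1^q|F_j|^2+q^{-\lambda}\int_1^q|F_j'|^2 .
\]
The factors of $F_j$ are independent. The product rule, \eqref{eq:mean} and \eqref{eq:parseval} therefore give
\[
\EE\sup_{[1,q]}|F_j|^2=O\big(q^{\lambda-\sum_iw_{ij}/2}\big).
\]
The functions $F_j$ are independent as well, so
\[
\EE\sup_{(\Delta_j)}\prod_{i\in I}E_i
\leq\int_{\Omega^I}\prod_{j\in J}\EE\sup_{[1,q]}|F_j|^2
=O\big(q^{\lambda|J|-\sum_iw_i/2}\big).
\]
By Markov's inequality, the configuration violates \eqref{eq:fourier} for some steps with probability $O(q^{-4\lambda|J|})$.

It remains to count configurations. Setting $k_l=0$ at inactive positions, there are at most $\binom{2\lambda}{\lambda}\leq q^{2\lambda}$ sequences $(k_l)$. At most $\lambda/2$ positions are active, so there are at most $(2q)^{\lambda/2}\leq q^\lambda$ choices of $(d_l)$. For a given $J$, this leaves $O(\lambda^Kq^{3\lambda|J|})$ configurations. The probability of a violation at length $\lambda$ is thus $O(\lambda^Kq^{-\lambda})$, and the Borel--Cantelli lemma completes the proof.
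\end{IEEEproof}

The second estimate is for $q=2$. For a set $\Lambda$ of integers in $[0,L)$, let $Z_\Lambda$ and $Z_\Lambda'$ be independent integers whose binary digits are independent and fair on $\Lambda$, and zero elsewhere. A \emph{run} of $\Lambda$ is a maximal block of consecutive elements.

\begin{lemma}\label{lem:proj}
For almost every $\beta>0$ and all large $L$, every $\Lambda$ with $m$ runs satisfies
\[
\Hq(Z_\Lambda+\beta Z_\Lambda')\geq|\Lambda|+\min_{0\leq s\leq L}\big|\Lambda\,\triangle\,[0,s)\big|-\log\binom{L+1}{2m}-O(\log L).
\]
\end{lemma}

\begin{IEEEproof}
Take $\beta$ uniform on $[1/\Gamma,\Gamma]$, and let $D,D'$ be independent copies of $Z_\Lambda-Z_\Lambda'$. Given $\beta$, the collision probability of $\lfloor Z_\Lambda+\beta Z_\Lambda'\rfloor$ is at most $\Pr\{|D+\beta D'|<1\mid\beta\}$.

If $D'=0$, the event $|D+\beta D'|<1$ forces $D=0$. This case contributes $2^{-2|\Lambda|}$. If $2^{s-1}\leq|D'|<2^s$, the event forces $|D|=O(2^s)$, and given $D,D'$ it has probability $O(2^{-s})$ over $\beta$. Each of $D,D'$ is $O(2^s)$ with probability $O(2^{-|\Lambda\cap[s,L)|})$. Since
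\[
s+2|\Lambda\cap[s,L)|=|\Lambda|+|\Lambda\,\triangle\,[0,s)|,
\]
the expected collision probability is $O\big(L\,2^{-|\Lambda|-\min_s|\Lambda\triangle[0,s)|}\big)$.

There are $\binom{L+1}{2m}$ sets with $m$ runs. By Markov's inequality and the Borel--Cantelli lemma, almost surely, for large $L$, no collision probability exceeds $L^3\binom{L+1}{2m}$ times its mean. Finally, entropy is at least minus the logarithm of the collision probability.
\end{IEEEproof}

\section{Interference with expansions}\label{sec:main}

\subsection{Assigning rates to levels}

Fix a reliable scheme. For a set $T$ of layers, let
\[
B_i(T)=\sum_{(j,l)\text{ in a layer of }T}g_{ij}\Delta_jq^lX_{j,l}.
\]
Optimal decoding of random codes is equivalent to decoding some layers and treating the others as noise. This was proved for discrete channels in \cite{BEK}. The Appendix proves the direction that we need in our setting.

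\begin{lemma}\label{lem:decode}
For each $i$ there is a set $S_i$ of layers, containing those of user $i$, such that, with $A_i=N_i+B_i(S_i^c)$,
\begin{equation}\label{eq:mac}
R(T)\leq h\big(A_i+B_i(T)\big)-h(A_i)\qquad\text{for all }T\subseteq S_i .
\end{equation}
\end{lemma}

In particular, the rate of a layer is at most the total entropy of its digits. We distribute this rate over the levels of the layer from the top down, giving level $a$ the amount $r_a=H(X_a)$ until the rate is used up. Thus $0\leq r_a\leq H(X_a)$. For a set $T$ of layers or users, $r(T;u,t)$ denotes the sum of $r_a$ over its levels with $u\leq l<t$. We use the same notation for other quantities attached to levels.

Let $U$ be uniform on $[0,1]$ and independent of everything else. For an integer $t$, the room that a noise $A$ leaves below level $t$ is measured by
\begin{equation}
\Phi(A,t)=h(A+q^tU)-h(A)=I(U;A+q^tU).
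\end{equation}
This quantity is translation invariant and convex in the law of $A$. Hence removing an independent summand from $A$ cannot decrease it. Since $q^{t+1}U$ has the law of $q^tU$ plus $q^t$ times an independent uniform digit,
\begin{equation}\label{eq:lip}
\Phi(A,t)\leq\Phi(A,t+1)\leq\Phi(A,t)+1 .
\end{equation}

\begin{lemma}\label{lem:room}
The digits with $l\geq L$ have total entropy $O(1)$. Moreover, for every $i$ and $0\leq t\leq L$,
\begin{equation}\label{eq:room}
r(S_i;-\infty,t)\leq\Phi(A_i,t)+O(1).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The digits of user $j$ with $l\geq L$ are determined by $\lfloor(X_j-b_j)/(\Delta_jq^L)\rfloor$. This has entropy $O(1)$, because $\EE|X_j|\leq q^L$.

Let $T$ consist of the layers in $S_i$ that have positive rate below level $t$. All their levels with $l\geq t$ have $r_a=H(X_a)$. Revealing these digits in \eqref{eq:mac} gives
\[
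r(S_i;-\infty,t)\leq h(A_i+B)-h(A_i),
\]
where $B=O(q^t)$ is the part of $B_i(T)$ below level $t$. For any $Z$ of finite mean,
\[
h(Z+q^tU)=t+\int_0^1\Hq(q^{-t}Z+u)\,du .
\]
Therefore $h(A_i+B)\leq h(A_i+B+q^tU)\leq h(A_i+q^tU)+O(1)$.
\end{IEEEproof}

\subsection{Many users}

The main bound takes three steps. We first replace the digits by patterns. We then find, for each receiver, the finest scale at which its undecoded interference is not smooth; it can decode almost no rate below that scale. Lastly, Lemma~\ref{lem:fourier} limits the rate above it. Throughout, $c=1/(2q^5)$ and $L$ is large.

\begin{lemma}\label{lem:sparse}
There is $k_0=k_0(q,K)$ with the following property. One can mark some levels with $0\leq l<L$ as active, and give each of them integers $2\leq k_a\leq k_0$ and $0<|d_a|<q$, so that for all $i,j$ and $0\leq u\leq t\leq L$,
\begin{align}
w(j;u,t)&\geq c\,r(j;u,t)-c(t-u)/K-L^{2/3},\label{eq:sa}\\
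w(S_i;u,t)&\leq c\,r(S_i;u,t)+L^{2/3},\label{eq:sb}\\
k(j;u,t)&\leq t-u+L^{2/3},\label{eq:sc}\\
\Phi(A_i,t)&\leq\Phi(A_i',t)+L^{2/3}.\label{eq:sd}
\end{align}
Here $w_a=k_aq^{-k_a}$ at active levels, $w_a=k_a=0$ at the others, and
\[
A_i'=N_i+\sum_{a=(j,l)\text{ active, outside }S_i}g_{ij}\Delta_jq^ld_a\zeta_a,
\]
with independent Bernoulli variables $\zeta_a$ of mean $q^{-k_a}$.
\end{lemma}

\begin{IEEEproof}
Levels with $r_a<1/K$ stay inactive. For any other level with $0\leq l<L$, let $x$ be the most likely value of $X_a$. Let $x+d$ be the second most likely value, and $p$ its probability. Define $k\geq2$ by $q^{2-2k}<p\leq q^{4-2k}$. We claim that
\begin{equation}\label{eq:digit}
H(X_a)\leq 2kq^{5-2k}=kq^{-2k}/c .
\end{equation}
For $k=2$, the right side exceeds one. For $k\geq3$, we have $q^{4-2k}\leq1/4$. Each value other than $x$ then contributes at most $(2k-4)q^{4-2k}$ to the entropy, and $x$ contributes at most $2(q-1)q^{4-2k}$. This proves \eqref{eq:digit}. Since $H(X_a)\geq1/K$, it also bounds $k$ by some $k_0(q,K)$.

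Put $\pi_a=c\,r_aq^k/k$, so that $\pi_a\leq q^{-k}$ by \eqref{eq:digit}. Then $\pi_a\leq\Pr\{X_a=x\}$ and $\pi_aq^{-k}\leq p$. Hence the law of $X_a$ is a mixture of the law of $x+d\cdot\mathrm{Ber}(q^{-k})$, with weight $\pi_a$, and of point masses.

Activate these levels independently with probabilities $\pi_a$, and set $(k_a,d_a)=(k,d)$ upon activation. Then $\EE w_a=c\,r_a$ and $\EE k_a\leq kq^{-k}\leq1$. The law of $A_i$ is a mixture of translates of the laws of the resulting variables $A_i'$, so convexity gives $\Phi(A_i,t)\leq\EE\,\Phi(A_i',t)$. Thus \eqref{eq:sa}--\eqref{eq:sd} hold in expectation without the terms $L^{2/3}$.

Activating one level raises each of the two entropies in $\Phi(A_i',t)$ by an amount in $[0,1]$. It changes the other sums by at most $k_0$. There are at most $KL$ independent choices and $O(L^2)$ inequalities. By McDiarmid's inequality, all of them hold with probability $1-O(L^2)e^{-\Theta(L^{1/3})}>0$.
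\end{IEEEproof}

Fix such a choice, and let $\alpha_i$ be the density of $A_i'$. Fix a real even Schwartz function $\kappa$ with $\hat\kappa=1$ on $[-1,1]$ and $\hat\kappa=0$ outside $[-2,2]$. Put $\kappa_t(x)=q^{-t}\kappa(q^{-t}x)$ and $\psi_t=\kappa_t-\kappa_{t+1}$. Note that $\hat\psi_0$ is supported in $\Omega$. Let $\tau_i$ be the least integer $t<L$ such that
\begin{equation}\label{eq:rough}
\|\alpha_i*\psi_t\|_1>L^{-2},
\end{equation}
and let $\tau_i=L$ if there is none. The noise density has bounded variation, so
\begin{equation}\label{eq:bv}
\|\alpha_i-\alpha_i*\kappa_t\|_1=O(q^t).
\end{equation}
In particular, $\tau_i$ is well defined and exceeds $-\lceil3\log L\rceil$.

\begin{lemma}\label{lem:thresh}
For every $i$ and $0\leq t\leq L$,
\begin{equation}\label{eq:thresh}
r(S_i;-\infty,t)\leq(t-\tau_i)^++O(L^{2/3}).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Apply \eqref{eq:bv} at $t=-\lceil3\log L\rceil$ and add the $O(L)$ terms $\alpha_i*\psi_t$ from there up to $\tau_i-1$. This gives $\|\alpha_i-\alpha_i*\kappa_{\tau_i}\|_1=O(1/L)$. The derivative of $\alpha_i*\kappa_{\tau_i}$ has $L^1$ norm $O(q^{-\tau_i})$. Hence, with $s=\tau_i-\lceil\log L\rceil$, the variables $A_i'$ and $A_i'+q^sU$ are at total variation distance $O(1/L)$.

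Couple their integer parts so that they differ with probability $\eta=O(1/L)$. The difference has mean absolute value $O(q^L)$, so its entropy is at most $1+\eta(L+\log(1/\eta)+O(1))=O(1)$. Together with \eqref{eq:quant}, this gives
\[
h(A_i'+q^sU)\leq\Hq(A_i'+q^sU)\leq\Hq(A_i')+O(1)\leq h(A_i')+O(1).
\]
So $\Phi(A_i',s)=O(1)$, and \eqref{eq:lip} yields $\Phi(A_i',t)\leq(t-\tau_i)^++O(\log L)$. Now use \eqref{eq:room} and \eqref{eq:sd}.
\end{IEEEproof}

The next lemma is the core of the argument. The sets $S_i$ depend on the gains and are too numerous for a union bound, so we remove their effect by a deconvolution.

\begin{lemma}\label{lem:window}
Let $G$ satisfy the conclusion of Lemma~\ref{lem:fourier} with $k_0=k_0(q,K)$. Let $I,J$ be nonempty with $|J|\leq4|I|$. Let $s,u,t$ be integers with $0\leq u\leq t\leq L$ and $s\leq\tau_i\leq u$ for all $i\in I$. Then
\begin{equation}
r(J;u,t)\leq(65+168q^5)(t-s)+O(L^{3/4}).
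\end{equation}
\end{lemma}

\begin{IEEEproof}
We may assume $u<t$. Then $\tau_i<L$ for each $i\in I$, so \eqref{eq:rough} holds at $\tau_i$.

\emph{The configuration.} Put $\lambda=t-s+\lceil L^{3/4}\rceil$ and $v_i=\tau_i-s$. For $j\in J$, place each active level $(j,l)$ with $u\leq l<t$ at position $l-s$. By \eqref{eq:sc}, this is a pattern of length $\lambda$. For receiver $i$, select each class that has at least $\sqrt L$ positions, of which at most a fraction $1/64$ belong to $S_i$.

There are $O(1)$ classes, and the weight is constant on each. Hence, by \eqref{eq:sa}, \eqref{eq:sb} and \eqref{eq:thresh},
\begin{align}
w_i&\geq w(J;u,t)-64\,w(S_i;u,t)-O(\sqrt L)\nonumber\\
&\geq c\,\big[r(J;u,t)-65(t-s)\big]-O(L^{2/3}).\label{eq:wlow}
\end{align}
By Lemma~\ref{lem:fourier}, some $i\in I$ has
\begin{equation}\label{eq:Ei}
E_i\leq q^{20\lambda-w_i/2}.
\end{equation}
Fix this $i$. In view of \eqref{eq:wlow}, it suffices to prove that $w_i<84\lambda$.

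\emph{Removing the decoded levels.} Consider a selected class with $m$ positions, whose variables have mean $p=q^{-k}\leq1/4$. Let $\mu$ be the law of $\sum_a g_{ij}\Delta_jq^ld_a\zeta_a$ over the class. Let $\mu^-$ be the law of the same sum over its levels outside $S_i$, and let $\mu^{\mathrm{typ}}$ be the part of $\mu$ on which the class is typical. We write $\|\cdot\|$ for the total variation norm.

The measure $(1-p)\delta_0+p\delta_x$ has the convolution inverse
\[
\sum_{e\geq0}(-p)^e(1-p)^{-e-1}\delta_{ex},
\]
whose norm is $1/(1-2p)\leq\exp(4p)$. At most $m/64$ levels of the class lie in $S_i$. Thus $\mu^-=\sigma*\mu$ for a signed measure $\sigma$ with $\|\sigma\|\leq\exp(mp/16)$. The Chernoff bound gives $\|\mu-\mu^{\mathrm{typ}}\|\leq\exp(-mp/8)$, and so
\[
\|\mu^--\sigma*\mu^{\mathrm{typ}}\|\leq\exp(-mp/16)=o(L^{-2}).
\]

Let $\nu$ be the convolution of the measures $\mu^{\mathrm{typ}}$ over all classes selected for $i$. Since $k\geq2$, the product of the norms $\|\sigma\|$ is at most $\exp(w_i/32)\leq q^{w_i/16}$. The density $\alpha_i$ is the convolution of the $O(1)$ probability measures $\mu^-$ with a further probability measure. Therefore
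\begin{equation}\label{eq:deconv}
L^{-2}<\|\alpha_i*\psi_{\tau_i}\|_1\leq q^{w_i/16}\,\|\nu*\psi_{\tau_i}\|_1+o(L^{-2}).
\end{equation}

\emph{Smoothness.} Let $\tilde\nu$ be the image of $\nu$ under multiplication by $q^{-\tau_i}$. It has mass at most one and Fourier transform $\prod_j\hat\nu_{ij}(g_{ij}\Delta_j\omega)$. It is supported in $[-W,W]$, where $W$ is a constant multiple of $q^\lambda$. By the Cauchy--Schwarz inequality on $[-2W,2W]$, Plancherel's theorem and the rapid decay of $\psi_0$,
\begin{align*}
\|\nu*\psi_{\tau_i}\|_1=\|\tilde\nu*\psi_0\|_1
&\leq\sqrt{4W}\,\|\tilde\nu*\psi_0\|_2+\int_{|x|>W}|\psi_0|\\
&=O\big(\sqrt{q^\lambda E_i}+q^{-K\lambda}\big).
\end{align*}
Suppose that $w_i\geq84\lambda$. By \eqref{eq:Ei} and the trivial bound $w_i\leq K\lambda$, the last expression is $O(q^{-w_i/8})$. As $\lambda\geq L^{3/4}$, the right side of \eqref{eq:deconv} is then $o(L^{-2})$, a contradiction.
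\end{IEEEproof}

Summing over suitable windows gives the main result.

\begin{theorem}\label{thm:main}
For every base $q\geq2$, every $K$ and almost every $G$, on both the AEN and the Gaussian interference channel,
\begin{equation}
D_q(G)\leq341\,q^5 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Given a reliable scheme, list the users so that $\tau_1\leq\dots\leq\tau_K$. Since $S_j$ contains the layers of user $j$, Lemmas~\ref{lem:room} and~\ref{lem:thresh} give
\begin{equation}\label{eq:own}
R_j\leq r(j;\tau_j^+,L)+O(L^{2/3}).
\end{equation}
For $m\geq0$, put $s_m=\tau_{2^m}$ if $2^m\leq K$ and $s_m=L$ otherwise. Put $s_{-1}=s_0$. For $2^m\leq K$, let
\[
I_m=\{i:2^{m-1}\leq i\leq2^m\},\qquad J_m=\{j\leq K:j<2^{m+1}\}.
\]
Then $|J_m|\leq4|I_m|$, and $s_{m-1}\leq\tau_i\leq s_m$ for $i\in I_m$.

A level $(j,l)$ counted in \eqref{eq:own} satisfies $s_m^+\leq l<s_{m+1}^+$ for some $m$ with $2^m\leq K$. Since $\tau_j\leq l<s_{m+1}$, we have $j\in J_m$. Apply Lemma~\ref{lem:window} to $I_m,J_m$ with $(s,u,t)=(s_{m-1},s_m^+,s_{m+1}^+)$. This gives
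\[
\sum_jR_j\leq(65+168q^5)\sum_{m:\,2^m\leq K}(s_{m+1}^+-s_{m-1})+O(L^{3/4}).
\]
All $s_m$ lie between $-O(\log L)$ and $L$, so the sum telescopes to at most $2L+O(\log L)$. Finally, $130+336q^5\leq341q^5$.
\end{IEEEproof}

\subsection{Three users}

Theorem~\ref{thm:main} improves on $K/2$ only for large $K$. For binary expansions, the case treated in \cite{KASV}, the loss begins with three users.

\begin{theorem}\label{thm:three}
There is an absolute constant $\delta_0>0$ such that, for every $K\geq3$ and almost every $G$, on both channels,
\begin{equation}
D_2(G)\leq\big(\tfrac12-\delta_0\big)K .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Removing users preserves reliability, because a receiver can simulate their signals. By averaging over triples, it suffices to treat $K=3$. For almost every $G$, Lemma~\ref{lem:proj} applies to
\begin{equation}\label{eq:beta}
\beta=\frac{g_{13}g_{21}g_{32}}{g_{12}g_{23}g_{31}} .
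\end{equation}
Suppose that, for arbitrarily large $L$, some reliable scheme has $R_1+R_2+R_3\geq(3/2-\delta)L$. Below, $\epsilon$ denotes a positive quantity that depends only on $\delta$ and tends to zero with $\delta$. It may change from line to line.

\emph{Step 1: The interference must be aligned.} Let $\{i,j,k\}=\{1,2,3\}$, and let $R_{j|i}$ be the rate of the layers of user $j$ that lie in $S_i$. For any set $T$ of layers of user $j$, inequality \eqref{eq:mac} at receiver $j$, data processing and \eqref{eq:quant} give
\begin{equation}\label{eq:single}
R(T)\leq\Hq(B_j(T))+O(1)=\Hq(B_i(T))+O(1).
\end{equation}
Taking for $T$ the layers outside $S_i$, we get $h(A_i)\geq R_j-R_{j|i}-O(1)$. On the other hand, \eqref{eq:mac} with $T=S_i$ gives
\[
R_i+R_{j|i}+R_{k|i}+h(A_i)\leq h(Y_i)\leq L+O(1).
\]
Thus $R_i+R_j+R_{k|i}\leq L+O(1)$. With the assumed sum rate, these inequalities imply, for all choices of indices,
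\begin{equation}\label{eq:half}
R_i\geq(\tfrac12-\epsilon)L,\qquad R_{k|i}\leq\epsilon L,\qquad h(A_i)\leq(\tfrac12+\epsilon)L .
\end{equation}

Let $V_j=\sum_l2^lX_{j,l}$, summed over the levels with $0\leq l<L$ that lie outside $S_i\cup S_k$. Levels outside the range $[0,L)$ affect $\Hq$ only by $O(1)$. So \eqref{eq:single} and \eqref{eq:half} give
\begin{equation}\label{eq:aligned}
|H(V_j)-L/2|\leq\epsilon L,\qquad
\Hq(g_{ij}\Delta_jV_j+g_{ik}\Delta_kV_k)\leq(\tfrac12+\epsilon)L .
\end{equation}

Define $\dist(Z,Z')=\Hq(Z-Z')-\frac12\Hq(Z)-\frac12\Hq(Z')$, evaluated on independent copies. For integer variables this is the entropic Ruzsa distance, which is symmetric and satisfies the triangle inequality \cite{Tao}. For real variables, these properties hold up to $O(1)$. So does invariance under a common factor whose modulus is bounded away from $0$ and $\infty$. By \eqref{eq:aligned}, $\dist(g_{ij}\Delta_jV_j,-g_{ik}\Delta_kV_k)\leq\epsilon L$. Use this relation forth and back at one receiver, or once around the cycle of three receivers. The steps $\Delta_j$ cancel, and each $V=V_j$ satisfies
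\begin{equation}\label{eq:ruzsa}
\dist(V,V)\leq\epsilon L,\qquad\dist(V,-\beta V)\leq\epsilon L .
\end{equation}

\emph{Step 2: The digits form long runs.} Let $p_l$ be the mean of digit $l$ of $V$, with $p_l=0$ for absent levels. Let $Z,Z'$ be independent two-digit numbers whose independent low and high digits have means $p$ and $p'$. Put
\[
\gamma(p,p')=H(Z-Z'\bmod4)-H(Z).
\]
This function is continuous and nonnegative. It vanishes only if $Z-Z'\bmod 4$ is independent of $Z'$, that is, if $Z$ is uniform on a coset of a subgroup of $\mathbb{Z}_4$. At a zero, therefore, $p,p'\in\{0,\frac12,1\}$, and $p=\frac12$ implies $p'=\frac12$.

Let $V'$ be an independent copy of $V$. Apply the chain rule to the base-$4$ digits of $V-V'$ modulo a large power of $4$, starting from the lowest. In each term, condition also on the lower digits of $V$ and $V'$. This fixes the carry, as in the decoder of \cite{KASV}. Doing the same for $2V-2V'$ and adding, we obtain
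\[
\sum_l\gamma(p_l,p_{l+1})\leq2\dist(V,V)\leq\epsilon L .
\]

By compactness, for all but $\epsilon L$ values of $l$, the pair $(p_l,p_{l+1})$ is within $\epsilon$ of a zero of $\gamma$. Let $\Lambda=\{l:|p_l-\frac12|<\frac14\}$. For small $\delta$, the top element of each run of $\Lambda$ is one of the exceptional values, so $\Lambda$ has at most $\epsilon L$ runs. Coupling digit by digit, we can also arrange that $H(V-Z_\Lambda)\leq\epsilon L$. Hence \eqref{eq:aligned} and \eqref{eq:ruzsa} give
\[
\big||\Lambda|-L/2\big|\leq\epsilon L,\qquad\Hq(Z_\Lambda+\beta Z_\Lambda')\leq|\Lambda|+\epsilon L .
\]

\emph{Step 3: No room is left for the desired signal.} Put $t=\lfloor L/2\rfloor$. Lemma~\ref{lem:proj} now shows that $|\Lambda\,\triangle\,[0,t)|\leq\epsilon L$. Thus, for each $j$, the digits of $V_j$ with $l\geq t$ have total entropy at most $\epsilon L$. For $j=1$, this yields
\[
r(1;t,\infty)\leq R_{1|2}+R_{1|3}+\epsilon L .
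\]
Since $g_{12}\Delta_2V_2$ is an independent summand of $A_1$, Lemma~\ref{lem:room} and the case $j=2$ yield
\[
r(1;-\infty,t)\leq\Phi(N_1+g_{12}\Delta_2V_2,\,t)+O(1)\leq t+\epsilon L-H(V_2).
\]
Adding and using \eqref{eq:half} and \eqref{eq:aligned}, we get $R_1\leq\epsilon L$. This contradicts \eqref{eq:half} once $\delta$ is below an absolute constant.
\end{IEEEproof}

\subsection{Aligning with the step sizes}

Expansion schemes can nevertheless align some of the interference, even with uniform digits.

\begin{theorem}\label{thm:example}
For every base $q\geq2$, every $K\geq3$ and almost every $G$, on both channels, $D_q(G)\geq5/4$.
\end{theorem}

\begin{IEEEproof}
Silence all users but three, and fix a small $\epsilon>0$. Let $M$ range over the powers of two, and call an integer \emph{smooth} if it has no prime factor above $M^\epsilon$. We first show that, for almost every $\beta>0$, there are infinitely many $M$ with smooth positive integers $x,y$ satisfying
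\begin{equation}\label{eq:approx}
M\leq y\leq2M,\qquad|\beta-x/y|\leq M^{-2}.
\end{equation}

By Dickman's theorem \cite{Dic}, for fixed $z>0$ there are $(\theta+o(1))zM$ smooth integers up to $zM$, where $\theta=\theta(\epsilon)>0$. So for a compact interval $\mathcal I\subset(0,\infty)$, there are $(\frac32\theta^2+o(1))|\mathcal I|M^2$ smooth pairs with $M\leq y\leq2M$ and $x/y\in\mathcal I$. At most $4|\mathcal I|M^2/T+O(M\log M)$ of them have a common divisor above $T$. Taking $T=\lceil8/\theta^2\rceil$ leaves at least $(\theta^2/T-o(1))|\mathcal I|M^2$ distinct fractions.

These fractions are at least $1/(4M^2)$ apart. Hence, for all large $M$, \eqref{eq:approx} is solvable on a proportion of $\mathcal I$ that is bounded below in terms of $\epsilon$ alone. The set where it is solvable infinitely often then occupies at least this proportion of every such interval. By Lebesgue's density theorem, it has full measure.

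Now let $\beta$ be given by \eqref{eq:beta}, and let $M,x,y$ satisfy \eqref{eq:approx}. Grouping prime factors greedily, write $x=x_1x_2x_3$ and $y=y_1y_2y_3$, with each factor of size $M^{1/3+O(\epsilon)}$. Here and below, the constants in exponents are absolute. Choose steps, no longer normalized to $[1,q)$, with $\max_j\Delta_j=M^{7/6}$ and
\[
\frac{g_{13}\Delta_3}{g_{12}\Delta_2}=\frac{x_1}{y_1},\qquad
\frac{g_{21}\Delta_1}{g_{23}\Delta_3}=\frac{x_2}{y_2}.
\]
Then \eqref{eq:approx} gives
\[
\frac{g_{32}\Delta_2}{g_{31}\Delta_1}=\frac{x_3}{y_3}\big(1+O(M^{-2})\big).
\]
Put $\sigma_1=g_{12}\Delta_2/y_1$, $\sigma_2=g_{23}\Delta_3/y_2$ and $\sigma_3=g_{31}\Delta_1/y_3$. We have $\Delta_j=M^{7/6+O(\epsilon)}$ and $\sigma_i=M^{5/6+O(\epsilon)}$.

Let $P$ be the largest power of $q$ not exceeding $M^{-\epsilon}\min(M^{5/6},\sigma_1,\sigma_2,\sigma_3)$. Let $X_j$ be uniform on $\Delta_j\{0,\dots,P-1\}$. This input has independent uniform digits and lies in $[0,\rho]$ for $\rho=M^2$. By the choice of the steps, the interference at receiver $i$ is within $O(1)$ of the lattice $\sigma_i\mathbb{Z}$.

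None of these parameters depends on $g_{ii}$. Take $g_{ii}$ uniform on a compact interval. For each integer $0<m<P$, the point $g_{ii}\Delta_im$ is within distance one of $\sigma_i\mathbb{Z}$ with probability $O(1/\sigma_i)$. The union over $m$ has probability $O(M^{-\epsilon})$, which is summable over $M$. So for almost every $g_{ii}$ and all large $M$ in our sequence, the values of $g_{ii}X_i$ are at least one apart modulo $\sigma_i$.

Given $Y_i$ and $\lfloor N_i\rfloor$, there are then $O(1)$ candidates for $X_i$. Therefore
\[
I(X_i;Y_i)\geq\log P-O(1)=\big(\tfrac{5}{12}-O(\epsilon)\big)\log\rho .
\]
Random codebooks achieve these rates by treating interference as noise. Letting $\epsilon\to0$ along a sequence proves the theorem.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}

We close with three remarks on the scope of the results.

\begin{itemize}
\item The expansion model refines the deterministic model by describing the noise at every level. Our converses use only coarse properties of the noise and allow optimal decoders, so no better treatment of the noise or of the carries can remove the loss. Its cause is at the transmitter. Independent digits offer only $O(\log\rho)$ effective bits of design freedom per user, which is too few to match the gains to a large number of receivers.

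\item The converses concern independently drawn i.i.d.\ codebooks and gains that stay fixed as the SNR grows. They do not cover users who share a linear code, digit distributions that vary within a codeword, or gains that scale as powers of the SNR. We do not know whether Theorem~\ref{thm:main} holds for arbitrary codebooks when each level carries an independent message.

\item For a fixed base, Theorems~\ref{thm:main} and~\ref{thm:example} determine the order of $D_q$ in $K$. The constants have not been optimized. It remains open whether the bound can be made independent of $q$, and whether $5/4$ is the exact value for three users.
\end{itemize}

\appendices
\section{Proof of Lemma~\ref{lem:decode}}

Fix $i$, and let $f(T)=h(N_i+B_i(T))-h(N_i)$. This is the rank function of the polymatroid of the multiple access channel from the layers to $Y_i$. For a set $E$ of layers, put
\[
F(E)=\min_{T\subseteq E}\big[R(E\setminus T)+f(T)\big].
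\]
Let $M_E$ denote the messages of $E$, $\mathcal C$ the codebooks, and $n$ the block length. We claim that
\begin{equation}\label{eq:limit}
\tfrac1nI(M_E;Y_i^n\mid M_{E^c},\mathcal C)\to F(E).
\end{equation}

For every $T\subseteq E$, this mutual information is at most
\[
H(M_{E\setminus T})+I(M_T;Y_i^n\mid M_{T^c},\mathcal C)\leq nR(E\setminus T)+nf(T)+o(n).
\]
Conversely, Edmonds' theorem on polymatroids \cite{Edm} gives a rate vector $0\leq R'\leq R$ on $E$ with $R'(E)=F(E)$ and $R'(T)\leq f(T)$ for all $T\subseteq E$. For $\eta>0$, reveal a part of each message so that the remaining rates are $(1-\eta)R'$. The remaining codebooks are still independent and i.i.d., so the remaining messages can be decoded, by the random coding theorem for multiple access channels. Fano's inequality and $\eta\to0$ prove \eqref{eq:limit}.

Let $\mathcal O$ be the set of layers of user $i$, and $\mathcal L$ the set of all layers. Reliability, Fano's inequality and the chain rule give $R(\mathcal O)\leq F(\mathcal L)-F(\mathcal O^c)$. Equivalently,
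\[
\min_{T\subseteq\mathcal O^c}\big[R(T^c)+f(T)\big]\leq\min_{T\subseteq\mathcal L}\big[R(T^c)+f(T)\big].
\]
So the minimum on the right is attained at a set $T_0$ disjoint from $\mathcal O$. Take $S_i=T_0^c$. For $T\subseteq S_i$, comparing $T_0$ with $T_0\cup T$ gives $R(T)\leq f(T_0\cup T)-f(T_0)$, which is \eqref{eq:mac}.

\end{document}
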